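\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem*{keyq}{\bf Key Question}
\newtheorem*{mechanism}{\bf Mechanism}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{example}{\bf Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ereq}{\varepsilon_{\mathrm{req}}}

\begin{document}

\title{Self-Financing Federated Learning with Non-Monotonic Network Effects and Hidden Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning (FL) platform can pay for training by selling the trained model. The SWAN mechanism of Li, Luo, Huang and Luo is designed to maximize social welfare in this way under an error requirement, but it needs the exact cost of every client. We study the same model when each cost is a public amount plus an arbitrary nonnegative hidden amount. Our mechanism is truthful in expectation and individually rational. It never trains a model that violates the requirement, and it never runs a deficit, although it may keep a surplus. It is exactly optimal when hidden costs vanish and the optimal welfare is nonnegative. For large coalitions of clients with small datasets, we determine how much hidden cost can be tolerated in the worst case, provided that the requirement is finite or that utility vanishes as the error grows. The answer is an explicit function $\Gamma$ of the coalition's precision and public cost. Below $\Gamma$, our mechanism trains with certainty. Above $\Gamma$, there are populations in which every Bayesian incentive compatible, individually rational mechanism without expected deficit has vanishing welfare. When utility vanishes as the error grows, a deterministic version secures a prescribed positive welfare, with a tolerance within a factor two of the best possible.
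\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) produces a model that many clients value and that only some of them need to train. Who should train is a delicate choice. Training is costly, the application may bound the generalization error, and an extra participant can make the model better or worse.

Li, Luo, Huang and Luo~\cite{LLHL} model these non-monotonic network effects and propose the Model Trading and Sharing (MoTS) framework, in which buyers of the model fund its trainers. Their main result~\cite[Theorem~3]{LLHL} states that their SWAN mechanism attains the largest welfare compatible with the error requirement, and that it needs no outside money when this welfare is positive.

SWAN's rewards reimburse each participant's cost exactly, so the platform must know these costs. In practice it may know a baseline determined by data size, but not a device's energy price or workload. A client that is asked for these amounts can overstate them. The resulting information rents must come out of model sales, and positive welfare no longer implies that training can be financed. This leads to the following question.

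\begin{keyq}
How much hidden cost can an FL platform tolerate while meeting the error requirement without outside money, and can it do so while staying optimal when nothing is hidden?
\end{keyq}

We answer it with a \underline{P}otential \underline{a}nd \underline{L}ottery (PAL) mechanism. PAL shortlists the coalition that maximizes a potential minus the reported costs. It then either hires the whole shortlist or hires part of it by lottery. The potential is defined by a recursion that takes, for each coalition, the better of these two options.

Our contributions are as follows.
\begin{itemize}
\item \emph{Optimality Without Exact Cost Information:} PAL needs only lower bounds on costs. At every cost profile it is truthful in expectation, individually rational and free of deficit, and any model it trains meets the requirement. When the lower bounds are exact and the optimal welfare is nonnegative, it selects the optimal coalition (Theorem~\ref{main}).
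\item \emph{The Exact Self-Financing Frontier:} For large coalitions of low-type (small-data) clients, and under the mild Assumption~\ref{ass}, PAL trains whenever the total hidden cost is below an explicit threshold $\Gamma$. No larger threshold in terms of precision and public cost is possible, even for Bayesian mechanisms that balance the budget only in expectation (Theorems~\ref{main} and~\ref{limit}).
\item \emph{Welfare Targets:} If utility vanishes as the error grows, PAL deterministically secures a chosen welfare $g>0$ for such coalitions below a threshold $\Gamma_g$. No mechanism guarantees this above $2\Gamma_g$.
\item \emph{Partial Data Contributions:} For the same utilities, with low-type clients and fully private costs, a closed-form potential gives a polynomial-time mechanism for any population size. It lets clients contribute part of their data, an extension left open in~\cite{LLHL} (Proposition~\ref{partial}).
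\end{itemize}

Section~\ref{rel} discusses earlier work and Section~\ref{model} sets up the model. Section~\ref{design} develops the mechanism and its guarantees. Section~\ref{eval} evaluates the frontier in two cases, and Section~\ref{concl} concludes. All proofs are in the appendices.

\section{Related Works}\label{rel}
We draw on three lines of research.

\textbf{Network Effects in FL.} Hu \emph{et al.}~\cite{Hu} treated participation as a network effects game. The MoTS framework and its error formula come from~\cite{LLLH}, and~\cite{LLHL} added the error requirement. Hasan~\cite{Hasan} designed budget-feasible transfers for clustered FL without eliciting private types. Alkarmi \emph{et al.}~\cite{Alk} examined individual rationality under heterogeneous data and negative externalities. In contrast, we ask when model sales can cover both the costs of training and the rents needed to learn them.

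\textbf{Self-Financing Mechanisms.} Private information can make efficiency incompatible with budget balance~\cite{MS,MP}. Yenmez~\cite{Yen} computed the outside budget needed for efficient trade in networks. Deng \emph{et al.}~\cite{Deng} gave procurement auctions with nonnegative surplus for monotone submodular values. Our values are neither monotone nor submodular, and they are subject to a hard constraint. Dobzinski and Ovadia~\cite{DO} covered costs by running VCG on the potential of Hart and Mas-Colell~\cite{HM}. Our shortlist adapts their idea to procurement, and we follow it with a second stage as in the composition of Aggarwal and Hartline~\cite{AH}.

\textbf{Budget-Feasible Procurement.} For a fixed budget~\cite{Singer} and additive values, Anari \emph{et al.}~\cite{AGN} obtained the optimal large-market ratio $1-1/e$, and Rubinstein and Zhao~\cite{RZ} gave instance-wise guarantees. Our lottery adapts three devices from~\cite{AGN}: the logarithmic allocation rule, a seller's price scale computed without its own bid, and rounding. Our hard cost distributions extend theirs. In our problem, however, the budget is a convex function of the quality procured, and part of each cost is public. What is new here is the recursion that joins the potential to the lottery, and the exact frontier that results.

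\section{System Model and Problem Formulation}\label{model}
This section recalls the MoTS framework of~\cite{LLHL} and adds hidden costs.

\subsection{Federated Learning with Heterogeneous Clients}
\subsubsection{Generalization Error}
Let $\mathcal N$ be a set of $N$ clients, where client $n$ has public data size $D_n$. Let $d$ be the feature dimension, $\gamma^2>0$ the data variance and $\sigma^2\ge0$ the client variance. For a vector $a$ we write $a(S)=\sum_{n\in S}a_n$. The error formula of~\cite{LLHL} for a nonempty coalition $S$ can be written as
\begin{equation}
\varepsilon(S)=\sigma^2+\frac{a(S)}{|S|^2},\qquad a_n=\frac{d\gamma^2}{D_n}-\sigma^2 .
\end{equation}
A nonempty $S$ is \emph{qualified} if $\varepsilon(S)\le\ereq$. Client $n$ is \emph{low-type} if $a_n>0$ and \emph{high-type} otherwise. A nonempty coalition of low-type clients is \emph{regular}, and its \emph{precision} is
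\[
z(S)=\frac1{\varepsilon(S)-\sigma^2}=\frac{|S|^2}{a(S)}.
\]
We set $z(\emptyset)=0$. If $\ereq>\sigma^2$, a regular $S$ is qualified exactly when $z(S)\ge z_0:=1/(\ereq-\sigma^2)$.

\subsubsection{Model Utility}
Every client values the model at $U(\varepsilon)\ge0$. As in~\cite{LLHL}, $U'\le0$, and $(\varepsilon-\sigma^2)U''+2U'\ge0$ for $\varepsilon>\sigma^2$. Put
\[
v(s)=N\,U(\sigma^2+1/s),\qquad v(0)=\lim_{s\downarrow0}v(s).
\]
Since $v''(s)=Ns^{-3}[(\varepsilon-\sigma^2)U''+2U']$ at $\varepsilon=\sigma^2+1/s$, the function $v$ is nondecreasing and convex. The unit of money is arbitrary, so we hold $v$ fixed when comparing populations of different sizes.

\subsubsection{Participation Cost}
Training costs client $n$ the amount $C_n+h_n$. Here $C_n\ge0$ is public, and the \emph{hidden cost} $h_n\ge0$ is known only to $n$. The model of~\cite{LLHL} is the case $h=0$, and $C_n\equiv0$ makes costs fully private. The nominal and true welfare of $S$ are
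\[
G(S)=N\,U(\varepsilon(S))-C(S),\qquad W(S)=G(S)-h(S),
\]
both zero for $S=\emptyset$. Fix a qualified $S^*$ that maximizes $G$, and put $W^*=G(S^*)$. If no coalition is qualified, put $W^*=-\infty$.

\subsection{Mechanism Design under the MoTS Framework}
Clients report their hidden costs, and the platform chooses a coalition $S$, possibly at random. If $S=\emptyset$, nothing is trained or paid. Otherwise the platform sets the model price and the participation rewards
\[
p=U(\varepsilon(S)),\qquad r_n=C_n-U(\varepsilon(S))+\beta_n\quad(n\in S),
\]
where $\beta_n$ is a \emph{bonus}. Clients outside $S$ buy the model and have payoff zero. A participant has payoff $\beta_n-h_n$, and the platform keeps $G(S)-\beta(S)$.

\begin{definition}[Admissible Mechanism]
A mechanism is admissible if a truthful report maximizes each client's expected payoff, whatever the others report, and if for all reports and all random choices:
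\begin{itemize}
\item $S$ is empty or qualified;
\item every truthful client has nonnegative payoff;
\item $\beta(S)\le G(S)$, so no outside money is needed.
\end{itemize}
\end{definition}

We say that a mechanism \emph{trains} if $S\ne\emptyset$. We seek an admissible mechanism that is optimal at $h=0$ and keeps training, with a prescribed welfare $g\ge0$, for hidden costs as large as possible.

\section{Mechanism Design with Network Effects}\label{design}
We first describe the structure of the network effects, then define the frontier, and finally construct a mechanism that attains it.

\subsection{Network Effects of Client Participation}
Although precision is not monotone in the coalition, it has useful additive lower bounds.

\begin{lem}\label{struct}
\emph{(a)} A coalition $S$ with a high-type member contains a client $n$ with $\varepsilon(\{n\})\le\varepsilon(S)$.

\emph{(b)} Let $T$ be regular, $t=z(T)/|T|$ and $u_n=2t-t^2a_n$. Then $z(S)\ge u(S)$ for every regular or empty $S$, with equality at $S=T$.

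\emph{(c)} If $T$ is regular and $0<z\le z(T)$, there are $T^+\subseteq T$ and weights $w_n\in(0,2z/|T|]$, $n\in T^+$, such that $w(T^+)=z$ and $z(S)\ge w(S)$ for all $S\subseteq T^+$.
\end{lem}

The proof is in Appendix~\ref{appA}. By (a), a coalition with a high-type member can be replaced by a single client, so the difficulty lies with regular coalitions. By (c), every weight in a large regular coalition is small, however unequal the data sizes are.

\subsection{The Self-Financing Frontier}
The frontier is stated under the following assumption.
\begin{assumption}\label{ass}
$\ereq>\sigma^2$, and either $\ereq<\infty$ or $v(0)=0$.
\end{assumption}
If $\ereq\le\sigma^2$, no regular coalition is qualified. The other excluded case is the one in which an arbitrarily poor model is both acceptable and valuable.

Fix a precision $z>z_0$ and a total public cost $C\ge0$, and put
\[
f(s)=v(s)-Cs/z .
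\]
This is the nominal welfare of a fraction $s/z$ of a coalition of identical clients. For $\theta\in(0,1)$, let $L(\theta)$ be the positive solution $L$ of
\[
(1-e^{-L})/L=\theta ,
\]
and let $L(1)=0$. The function $L$ is continuous and decreasing.

\begin{definition}[Self-Financing Frontier]
\begin{equation}\label{Gamma}
\Gamma(z,C)=\max_{z_0\le y\le z}\Big\{f(z_0)^+L\Big(\frac{z_0}{y}\Big)+\int_y^z\frac{f(s)}{s}\,ds\Big\},
\end{equation}
where the first term is zero if $z_0=0$. If $v(0)=0$ and $0<g<f(z)$, let $y_g=\min\{s\ge z_0:f(s)\ge g\}$ and
\begin{equation}
\Gamma_g(z,C)=\int_{y_g}^z\frac{f(s)}{s}\,ds .
\end{equation}
\end{definition}

The first term of~\eqref{Gamma} is the hidden cost that a lottery can absorb, and the second is the amount that a potential adds. The next lemma gives $\Gamma$ a second description.

\begin{lem}\label{curve}
Under Assumption~\ref{ass}, there are a maximizer $y$ in~\eqref{Gamma} and a convex, nondecreasing, Lipschitz function $P$ on $[0,z]$ such that $P(0)=0$, $P\ge f$ on $[z_0,z]$, $P=f$ on $(y,z]$, and
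\[
\int_0^y\frac{P(s)}{s}\,ds=f(z_0)^+L(z_0/y).
\]
Hence $\int_0^zP(s)\,ds/s=\Gamma(z,C)$. If $f(z_0)>0$, then $y>z_0$.
\end{lem}

The proof is in Appendix~\ref{appA}. In the worst population, $P(s)$ is the total bonus needed to buy precision $s$, and it uses up the whole nominal welfare. Note that $\Gamma>0$ exactly when $f$ is positive somewhere on $[z_0,z]$. Thus the condition ``hidden cost below $\Gamma$'' extends the positive-welfare condition of~\cite[Theorem~3]{LLHL}.

\subsection{Potential and Lottery (PAL) Mechanism Design}
Fix a welfare target $g\ge0$.

\textbf{The Lottery.} Suppose that $g=0$ and $\ereq>\sigma^2$. For a regular $T$ with $K=|T|$, put
\[
\theta=\frac{z_0}{z(T)}+\frac8{\sqrt K},\qquad \kappa=\frac{v(z_0)}{\sqrt K}.
\]
If $\theta<1$, put $L=L(\theta)$ and
\begin{equation}\label{Lambda}
\Lambda(T)=L\cdot\big[v(z_0)-3\kappa-\theta C(T)\big]^+ .
\end{equation}
In all other cases, including $g>0$, put $\Lambda(T)=0$.

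When $\Lambda(T)>0$, fix $T^+$ and $w$ from Lemma~\ref{struct}(c) with $z=z(T)$. For $n\in T^+$, $\lambda\ge0$ and $\xi$ uniform on $[0,1]$, define
\begin{align*}
O_n(\lambda)&=(\lambda w_n-C_n)^+(1-e^{-L\xi}),\\
X_n(\lambda)&=\Pr[O_n(\lambda)>\tilde h_n],\qquad \tilde h_n=h_n+L\kappa/K .
\end{align*}
Since $\tilde h_n>0$, the function $X_n$ is continuous. It is nondecreasing, starts at $0$ and tends to $1$. Let $\lambda_n$ be the least $\lambda\ge0$ with
\[
w_n+\sum_{m\in T^+\setminus\{n\}}w_mX_m(\lambda)\ge\theta z(T).
\]
It does not depend on $h_n$. The lottery probabilities are
\begin{equation}\label{lot}
x_n=X_n(\lambda_n)\,\mathbf 1\{C_n+h_n\le\kappa\}\quad(n\in T^+),
\end{equation}
and $x_n=0$ for all other clients.

\textbf{The Potential.} Write $T-n$ for $T\setminus\{n\}$. Set $J(\emptyset)=0$ and, recursively,
\begin{align}
J(T)&=\max\{\Lambda(T),M(T)\},\label{J}\\
M(T)&=\min\Big\{G(T)-g,\ \frac{G(T)+\sum_{n\in T}J(T-n)}{|T|}\Big\}\label{M}
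\end{align}
for qualified $T$. For unqualified $T$ we use~\eqref{J} with $M(T)=0$. The function $J$ is nonnegative and depends only on public data.

\begin{mechanism}[The PAL Mechanism]
Given reports $h$:

\emph{1)} If $W^*\ge g$ and $h(S^*)=0$, let $x$ be the indicator vector of $S^*$ and go to Step 4.

\emph{2)} Let the shortlist $T$ maximize $J(T)-h(T)$. Break ties by a fixed order that starts with $\emptyset$.

\emph{3)} If $T=\emptyset$ or $J(T)=M(T)$, let $x$ be the indicator vector of $T$. Otherwise define $x$ by~\eqref{lot}.

\emph{4)} For each $n$ with $x_n>0$, set
\begin{equation}\label{bonus}
\beta_n=h_n+\frac1{x_n}\int_{h_n}^\infty x_n(u,h_{-n})\,du .
\end{equation}

\emph{5)} If $x$ is integral, let $S$ be its support. Otherwise consider the polytope of vectors $x'\in[0,1]^{\operatorname{supp}x}$ that give the same values as $x$ to $\sum w_nx'_n$ and $\sum(C_n+\beta_n)x'_n$. Draw a random vertex with mean $x$, and round its coordinates independently to obtain $S$.
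\end{mechanism}

In every case $\Pr[n\in S]=x_n$. With $I$ types of clients and $N_i$ clients of type $i$, the table of $J$ has $\prod_i(N_i+1)$ entries. We do not claim that PAL is computationally efficient for large $I$.

\textbf{Optimality Analysis of PAL.} Our main result is the following.

\begin{thm}\label{main}
For every $g\ge0$, PAL is admissible, and $W(S)\ge g$ whenever it trains. It is deterministic if $g>0$. Moreover:
\begin{itemize}
\item[(i)] If $W^*\ge g$ and $h(S^*)=0$, it selects $S^*$, which maximizes $W$ among qualified coalitions.
\item[(ii)] It trains if some qualified coalition with a high-type member has welfare above $g$.
\item[(iii)] Let Assumption~\ref{ass} hold, and let $g=0$, $z>z_0$, $C\ge0$ and $b<\Gamma(z,C)$. There is $K_0$, depending only on $v,z_0,z,C,b$, such that PAL trains with certainty whenever some regular coalition $R$ satisfies
\[
|R|\ge K_0,\quad z(R)\ge z,\quad C(R)\le C,\quad h(R)\le b .
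\]
\item[(iv)] If $v(0)=0$ and $0<g<f(z)$, then (iii) holds for this $g$ with $\Gamma_g$ in place of $\Gamma$, and with $K_0$ depending also on $g$.
\end{itemize}
\end{thm}

The proof is in Appendices~\ref{appB} and~\ref{appC}. The mechanism is not told $R$, $z$, $C$ or $b$. The hidden costs may be spread over $R$ in any way, and the other clients are arbitrary. For populations of any size, the proof shows that PAL trains whenever $h(R)<J(R)$ for some $R$.

For $h=0$ and $g=0$, part (i) gives the optimal state at no additional incentive cost whenever $W^*\ge0$. If $h=0$ is commonly known, an equal refund of the surplus gives the exact balance stated in~\cite[Theorem~3]{LLHL}. If $-\infty<W^*<0$, running PAL with $U+|W^*|/N$ in place of $U$ selects $S^*$ at $h=0$. The subsidy is then $|W^*|$, the least that individual rationality permits.

We do not use the all-or-none pattern of~\cite[Proposition~1]{LLHL}, which can fail when the requirement binds. For example, take three identical clients with $\sigma^2=0$, $U\equiv1$ and unit costs. If two of them are needed to qualify, every optimal coalition has exactly two members.

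\textbf{Limits of Self-Financing.} The next theorem applies to a much larger class of mechanisms. Given a prior, call a mechanism \emph{weakly admissible} if it is Bayesian incentive compatible and interim individually rational, has no deficit in expectation, and trains only qualified coalitions. It may know the prior, use any transfers, and withhold the model from any client. Every admissible mechanism is weakly admissible.

\begin{thm}\label{limit}
Let Assumption~\ref{ass} hold, and fix $z>z_0$ and $C\ge0$. Consider $N$ identical low-type clients with $z(\mathcal N)=z$ and $C(\mathcal N)=C$. In each case below there are i.i.d.\ priors with $\Pr[h(\mathcal N)\le b]\to1$ as $N\to\infty$, under which the conclusion holds uniformly over weakly admissible mechanisms.
\begin{itemize}
\item[(i)] If $b>\Gamma(z,C)$, the expected welfare is $O(N^{-1/2})$. If $z_0>0$, so is the probability of training.
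\item[(ii)] If $v(0)=0$, $0<g<f(z)$ and $b>2\Gamma_g(z,C)$, the probability that welfare is at least $g$ stays bounded away from one.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{appD}. Part (i) rules out a guarantee of training above $\Gamma$ when $z_0>0$, and a guarantee of non-vanishing welfare above $\Gamma$ in all cases. Knowing the prior, or balancing the budget only on average, therefore does not raise the worst-case tolerance. Particular populations may of course tolerate more.

\textbf{Partial Data Contributions.} When no cost is public, a closed-form potential serves all welfare targets at once. Let each client have a finite public list of low-type data sizes, with a private nonnegative cost for each. The size actually used is verifiable. A \emph{plan} $R$ assigns at most one size to each client, and has precision $z(R)$ and total cost $c(R)$.

\begin{proposition}\label{partial}
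Suppose that $\ereq>\sigma^2$ and $v(0)=0$. In this setting there is a deterministic admissible mechanism whose welfare exceeds $v(y)$ whenever $y\ge z_0$ and some plan $R$ satisfies
\[
c(R)<\int_y^{z(R)}\frac{v(s)}s\,ds .
\]
It uses polynomially many arithmetic operations and evaluations of $v$ and of this integral.
\end{proposition}

The proof is in Appendix~\ref{appE}. No large-population assumption is needed.

\section{Analytical Evaluation}\label{eval}
We compute the frontier in two cases. Write $V=v(z)$.

\begin{example}[Strong Increasing Returns]
The experiments of~\cite{LLHL} use $U(\varepsilon)=40\varepsilon^{-16}$. Take $\sigma^2=0$, $\ereq=\infty$ and $C=\rho V$ with $0\le\rho\le1$. Then $f(s)=V[(s/z)^{16}-\rho s/z]$, and
\[
\Gamma(z,C)=V\Big(\frac1{16}-\rho+\frac{15}{16}\rho^{16/15}\Big).
\]
\end{example}
For $\rho=0$, $0.1$ and $0.5$, the tolerable hidden cost is about $6.3\%$, $4.3\%$ and $1.0\%$ of $V$. The nominal welfare in these cases is $100\%$, $90\%$ and $50\%$ of $V$. Positive welfare is thus far from sufficient for self-financing once costs are hidden.

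\begin{example}[A Pure Error Requirement]
Let $v\equiv V$ and $z_0>0$, and put $\theta=z_0/z$. Then
\[
\Gamma(z,C)=(V-\theta C)^+L(\theta).
\]
\end{example}
As $\theta\to1$ we have $L(\theta)\sim2(1-\theta)$. Each percent of spare precision therefore absorbs hidden costs of about two percent of the net value. For $C=0$, the equation $\Gamma=V$ gives $\theta=1-1/e$, in agreement with~\cite{AGN}.

\section{Conclusion}\label{concl}
We extended the optimality and no-subsidy guarantees of model trading in FL to clients with hidden costs. PAL is exactly optimal at the public costs when the optimal welfare is nonnegative, and it never runs a deficit elsewhere. Under Assumption~\ref{ass}, it tolerates the largest possible worst-case hidden cost for large regular coalitions.

Several questions remain open. For positive welfare targets, our bounds differ by a factor of two. The frontier is asymptotic, and we have not optimized $K_0$. Private differences in model utility are outside our model.

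\appendices
\section{Proofs of Lemmas~\ref{struct} and~\ref{curve}}\label{appA}
\begin{proof}[Proof of Lemma~\ref{struct}]
(a) Let $n$ minimize $a_n$ over $S$. Since $a_n\le0$, we have $a(S)/|S|^2\ge a_n/|S|\ge a_n$.

(b) For regular $S$, we have $z(S)-u(S)=(|S|-t\,a(S))^2/a(S)$. This is nonnegative and vanishes at $S=T$.

(c) Let $T^+=\{n\in T:u_n>0\}$ and $w_n=u_nz/u(T^+)$. Since $u(T^+)\ge z(T)\ge z$ and $u_n\le2z(T)/|T|$, we get $w_n\le u_n$ and $w_n\le2z/|T|$. Now apply (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{curve}]
The function $f$ is convex and has a finite left derivative at $z$.

Suppose first that $f(z_0)\le0$. Let $y$ be the largest point of $[z_0,z]$ with $f(y)\le0$. Then $f\le0$ on $[z_0,y]$ and $f>0$ on $(y,z]$, so $y$ is a maximizer. Take $P=0$ on $[0,y]$ and $P=f$ on $(y,z]$.

Now suppose that $f_0:=f(z_0)>0$, so that $z_0>0$ by Assumption~\ref{ass}. For $y>z_0$, put $L=L(z_0/y)$ and $s_0=ye^{-L}$. Then
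\[
y-s_0=Lz_0,\qquad s_0/z_0=L/(e^L-1)<1 .
\]
Define $P_y(s)=f_0(s-s_0)^+/(z_0-s_0)$. Direct integration gives
\[
\int_0^y\frac{P_y(s)}s\,ds=f_0\,\frac{y-s_0-s_0L}{z_0-s_0}=f_0L .
\]
From $y=z_0L/(1-e^{-L})$ we obtain
\[
\frac{d\ln y}{dL}=\frac1L-\frac1{e^L-1}=\frac{z_0-s_0}{y-s_0}.
\]
So the objective in~\eqref{Gamma} has derivative $(P_y(y)-f(y))/y$. As $y\downarrow z_0$, we have $L\to0$ and $P_y(y)\to2f_0$, so this derivative is positive near $z_0$.

A maximizer $y$ therefore satisfies $y>z_0$ and $P_y(y)\ge f(y)$, with equality if $y<z$. Also $P_y(z_0)=f(z_0)$, so $P_y\ge f$ on $[z_0,y]$ by convexity. Take $P=P_y$ on $[0,y]$ and $P=f$ on $(y,z]$. If $y<z$, then $P_y$ is the chord of $f$ over $[z_0,y]$. Its slope is at most the right derivative of $f$ at $y$, so $P$ is convex.
\end{proof}

\section{Admissibility and Theorem~\ref{main}(i)--(ii)}\label{appB}
We first analyze the \emph{base mechanism}, which omits Step 1.

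\textbf{Incentives.} Fix $h_{-n}$. If $n$ belongs to the shortlist $T$ and lowers its report, all sets containing $n$ gain the same amount and no other set gains. So $T$ remains the shortlist. Hence the reports at which $n$ is shortlisted form a bounded initial interval, on which $T$ is constant. On this interval $x_n$ is either $1$ or is given by~\eqref{lot}, and beyond it $x_n=0$. Since $\lambda_n$ does not depend on $h_n$, the function $x_n(\cdot,h_{-n})$ is nonincreasing.

Formula~\eqref{bonus} is Myerson's payment rule~\cite{Mye}. A client with hidden cost $h_n$ that reports $u$ has expected payoff
\[
(u-h_n)x_n(u)+\int_u^\infty x_n\le\int_{h_n}^\infty x_n ,
\]
with equality at $u=h_n$. Also $\beta_n\ge h_n$. This proves truthfulness and individual rationality.

A nonempty shortlist satisfies $J(T)>h(T)\ge0$. There are two cases.

\textbf{Hiring the Whole Shortlist.} Here $J(T)=M(T)>0$, so $T$ is qualified. If $n\in T$ stays shortlisted at report $u$, comparing $T$ with $T-n$ gives $u\le J(T)-J(T-n)$. So $\beta_n\le J(T)-J(T-n)$, and~\eqref{M} yields
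\[
\beta(T)\le|T|M(T)-\sum_{n\in T}J(T-n)\le G(T).
\]
Moreover, $W(T)>G(T)-M(T)\ge g$.

\textbf{The Lottery.} Here $g=0$ and $h(T)<\Lambda(T)$. Write $z=z(T)$, $v_0=v(z_0)$ and $\omega=2z/K$, so that $w_n\le\omega$ and $\theta z=z_0+4\sqrt K\omega$. Define
\[
Y_n(\lambda)=\E\big[(C_n+O_n(\lambda))\mathbf 1\{O_n(\lambda)>\tilde h_n\}\big],
\]
which is nondecreasing in $\lambda$. Put $m=(\lambda w_n-C_n)^+$. Substituting $m(1-e^{-L\xi})$ for $\xi$ as the variable of integration gives
\begin{align*}
\lambda w_nX_n(\lambda)-Y_n(\lambda)&=\E\big[me^{-L\xi}\mathbf 1\{O_n(\lambda)>\tilde h_n\}\big]\\
&=(\theta m-\tilde h_n/L)^+\\
&\ge\theta(\lambda w_n-C_n)-\tilde h_n/L .
\end{align*}
Choose $\lambda^*$ with $\sum w_nX_n(\lambda^*)=\theta z$, and sum over $T^+$. The terms containing $\lambda^*$ cancel, so by~\eqref{Lambda}
\begin{equation}\label{sumY}
\sum Y_n(\lambda^*)\le\theta C(T)+h(T)/L+\kappa<v_0-2\kappa .
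\end{equation}
By definition, $\lambda_n\le\lambda^*$ for every $n$.

\emph{Payments.} A higher report $u$ gives $n$ probability at most $\Pr[O_n(\lambda_n)>u+L\kappa/K]$. So for $x_n>0$,
\begin{align*}
x_n(C_n+\beta_n)&\le(C_n+h_n)X_n(\lambda_n)+\E(O_n(\lambda_n)-\tilde h_n)^+\\
&\le Y_n(\lambda_n)\le Y_n(\lambda^*).
\end{align*}
Also $C_n+\beta_n\le\kappa$, because $x_n(u)$ is nonincreasing and vanishes for $u>\kappa-C_n$.

\emph{Precision.} Applying the definition of $\lambda_n$ to the client with the smallest $\lambda_n$ gives $\sum w_nX_n(\lambda_n)\ge\theta z-\omega$. A client with $C_n+h_n>\kappa$ has $\kappa X_n(\lambda_n)\le Y_n(\lambda^*)$. By~\eqref{sumY}, the values $X_n(\lambda_n)$ of these clients sum to at most $v_0/\kappa=\sqrt K$. Therefore
\[
\sum w_nx_n\ge\theta z-(1+\sqrt K)\omega .
\]

\emph{Rounding.} The polytope in Step 5 is cut from a cube by two equations, so each vertex has at most two fractional coordinates. Since $K>1$, every outcome satisfies
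\begin{align*}
z(S)&\ge w(S)\ge\theta z-(3+\sqrt K)\omega>z_0,\\
C(S)+\beta(S)&\le(v_0-2\kappa)+2\kappa\le v(z(S)).
\end{align*}
Thus $S$ is qualified, $\beta(S)\le G(S)$, and $W(S)\ge\beta(S)-h(S)\ge0$.

The base mechanism is therefore admissible and has welfare at least $g$ whenever it trains. It trains with certainty if $h(R)<J(R)$ for some $R$.

\textbf{Restoring Step 1.} Let $W^*\ge g$, as otherwise Step 1 never applies. The report of a client outside $S^*$ does not affect whether Step 1 applies. For $n\in S^*$, Step 1 can only raise $x_n$ to $1$ at the report $0$. So every $x_n$ remains nonincreasing, and the incentive argument is unchanged.

If Step 1 does not apply, raising a report cannot make it apply. The outcome and bonuses are then those of the base mechanism. If it does apply, each $n\in S^*$ receives $\beta_n=\int_0^\infty x_n(u,h_{-n})\,du$. This equals its expected payoff in the base mechanism at the same profile. All base payoffs are nonnegative, and their sum is at most the expectation of $G$ at the base outcome. That expectation is at most $W^*$, since $W^*\ge0$. Hence $\beta(S^*)\le G(S^*)$, and PAL is admissible.

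For (i), every qualified $S$ satisfies $W(S)\le G(S)\le W^*=W(S^*)$. For (ii), Lemma~\ref{struct}(a) gives a qualified singleton with $W(\{n\})>g$. Then $J(\{n\})\ge G(\{n\})-g>h_n$, so PAL trains. \qed

\section{Proof of Theorem~\ref{main}(iii)--(iv)}\label{appC}
We bound the potential from below by following a random chain of deletions.

\begin{lem}\label{grow}
Let $y>0$ and $z_0\le y\le z$. Suppose either that $j_0=0$, or that $g=0$, $y>z_0>0$ and $j_0=f(z_0)L(z_0/y)>0$. Put
\[
j(s)=j_0+\int_y^s\frac{f(u)}u\,du ,
\]
and assume that $j(s)\le f(s)-g$ on $(y,z]$. Take any sequence of instances, with $v,z_0,g$ fixed, and regular coalitions $R$ with $|R|\to\infty$, $z(R)\ge z$ and $C(R)\le C$. Then there are $R'\subseteq R$ with $\liminf J(R')\ge j(z)$.
\end{lem}

\begin{proof}
Take $R^+$ and weights of total $z$ from Lemma~\ref{struct}(c). Then $|R^+|\ge|R|/2$. Delete the members with $C_n>C/\sqrt{|R|}$, of whom there are at most $\sqrt{|R|}$. The remaining set $R'$ has size $K\to\infty$ and weight $w(R')\to z$. Its largest weight and its largest public cost both tend to zero.

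Order $R'$ uniformly at random. Let $R_k$ consist of the first $k$ members, and put $s_k=kz/K$. The sums $w(R_k)$ and $C(R_k)$ have means $(k/K)w(R')$ and $(k/K)C(R')$. Their variances are at most $\sum w_n^2=o(1)$ and $\sum C_n^2=o(1)$. Both sums are nondecreasing in $k$, so Chebyshev's inequality on a finite grid of values of $k/K$ gives concentration uniformly in $k$. Call a $k$-subset $T$ of $R'$ \emph{good} if
\[
z(T)\ge s_k-\eta,\qquad C(T)\le Cs_k/z+\eta .
\]
We can choose $\eta\to0$ so that, with probability $1-o(1)$, every $R_k$ is good.

Let $m$ be the least $k$ with $s_k\ge y+\eta$, or $m=K$ if there is none. Then $s_m\to y$ and $m\to\infty$. There is $\eta'\to0$ with the following two properties.
\begin{itemize}
\item Every good set of size $k>m$ is qualified and has $G(T)\ge f(s_k)-\eta'$. This follows from the monotonicity and uniform continuity of $v$ on $[0,z]$.
\item Every good set of size $m$ has $J(T)\ge j_0-\eta'$. This is trivial if $j_0=0$. Otherwise use~\eqref{Lambda}, where $\theta\le z_0/y+o(1)$, $\kappa\to0$ and $C(T)\le Cy/z+o(1)$.
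\end{itemize}
Define $j_m=j_0-\eta''$ and $j_k=j_{k-1}+(f(s_k)-\eta')/k$ for $k>m$. These are Riemann sums, and $\sum_{m<k\le K}1/k$ is bounded. So $j_k+\eta''=j(s_k)+o(1)$ uniformly in $k$. We can thus choose $\eta''\to0$ with $\eta''\ge\eta'$ and
\[
j_k\le f(s_k)-\eta'-g\qquad(k>m).
\]
Let $B\ge0$ be a constant upper bound on all $j_k$.

For $T\subseteq R'$ of size $k\ge m$, delete uniformly random members one at a time until $m$ remain. Let $\psi(T)$ be the probability that some set in this chain, including $T$, is not good. We claim that
\[
J(T)\ge j_k-B\psi(T).
\]
If $T$ is not good, then $\psi(T)=1$ and the claim follows from $J\ge0$. If $T$ is good and $k=m$, it follows from the second property. If $T$ is good and $k>m$, then $\psi(T)$ is the average of the values $\psi(T-n)$. By~\eqref{M} and induction,
\begin{align*}
M(T)&\ge\min\Big\{j_k,\ \frac{f(s_k)-\eta'}k+j_{k-1}-B\psi(T)\Big\}\\
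&=j_k-B\psi(T).
\end{align*}
This proves the claim. Finally, $\psi(R')\to0$ and $j_K\to j(z)$.
\end{proof}

For (iii), take $y$ and $P$ from Lemma~\ref{curve}, and let $j_0=f(z_0)^+L(z_0/y)$. Since $P(u)/u$ is nondecreasing, for $s\in(y,z]$ we have
\[
j(s)=\int_0^s\frac{P(u)}u\,du\le P(s)=f(s).
\]
So if $y>0$, Lemma~\ref{grow} applies with $j(z)=\Gamma>b$. If $y=0$, apply it with $j_0=0$ and a positive starting point small enough that $j(z)>b$.

For (iv), the condition $v(0)=0$ makes $f(s)/s$ nondecreasing. Take $y=y_g>0$ and $j_0=0$. For $s>y$,
\[
j(s)\le(s-y)\frac{f(s)}s\le f(s)-f(y)\le f(s)-g ,
\]
so Lemma~\ref{grow} applies with $j(z)=\Gamma_g>b$.

In either case, suppose that no $K_0$ works. A sequence of counterexamples with $|R|\to\infty$ would eventually have $J(R')>b\ge h(R')$. But then PAL trains, by Appendix~\ref{appB}, which is a contradiction. \qed

\section{Proof of Theorem~\ref{limit}}\label{appD}
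In this population $a_n=N/z$ and $C_n=C/N$. Hence $z(S)=|S|z/N$, and $G(S)=f(z(S))$ for $S\ne\emptyset$.

\begin{lem}\label{pay}
Let $Q$ be convex, nondecreasing and $q$-Lipschitz on $[0,z]$, with $Q(0)=0$. Let $s_n$ be i.i.d.\ uniform on $(0,z]$, and put $h_n=\chi(s_n)$ with $\chi(s)=zQ(s)/(Ns)$. Then $h(\mathcal N)\to\int_0^zQ(s)\,ds/s$ in probability, and every weakly admissible mechanism satisfies
\[
\E\big[Q(z(S))-G(S)\big]\le\frac{zq}{2\sqrt N}.
\]
\end{lem}

\begin{proof}
The first claim is the law of large numbers.

The function $\chi$ is nondecreasing and locally Lipschitz on $(0,z]$. Let $x(s)$ and $\pi(s)$ be the interim participation probability and payoff of client $n$ when $s_n=s$. Incentive compatibility gives
\[
\pi(s)-\pi(s')\ge(\chi(s')-\chi(s))\,x(s')
\]
for all $s,s'$, so $x$ is nonincreasing. Summing over fine partitions and using $\pi(z)\ge0$ gives $\pi(s)\ge\int_s^zx\chi'$. By Fubini's theorem,
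\[
\E[\pi+\chi x]\ge\E[x\cdot(\chi+s\chi')]=\frac zN\,\E[xQ'].
\]
The clients' payoffs and the platform's surplus add up to at most $G(S)-h(S)$, and the expected surplus is nonnegative. Hence
\[
\E\,G(S)\ge\frac zN\,\E\sum_{n\in S}Q'(s_n).
\]

Let $H$ and $\hat H$ be the true and empirical distribution functions of the values $Q'(s_n)$. For every set $S$,
\begin{align*}
\frac zN\sum_{n\in S}Q'(s_n)&\ge z\int_0^q\Big(\frac{|S|}N-\hat H(u)\Big)^+du\\
&\ge Q(z(S))-z\int_0^q|\hat H(u)-H(u)|\,du .
\end{align*}
The second step uses $\int_0^q(s-zH(u))^+du=Q(s)$, which holds because $Q'$ is nondecreasing. Finally, $\E|\hat H(u)-H(u)|\le1/(2\sqrt N)$.
\end{proof}

For (i), take $P$ from Lemma~\ref{curve} and $Q(s)=(1+\delta)P(s)+\delta s$, where $\delta>0$ satisfies $(1+\delta)\Gamma+\delta z<b$. For every empty or qualified $S$,
\[
Q(z(S))-G(S)\ge\delta\big(G(S)^++z(S)\big).
\]
By Lemma~\ref{pay}, both $\E\,G(S)^+$ and $\E\,z(S)$ are $O(N^{-1/2})$. The first bounds the expected welfare. The second bounds $z_0\Pr[S\ne\emptyset]$.

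For (ii), apply Lemma~\ref{curve} with $y_g$ in place of $z_0$, obtaining $y$ and $P$. The inequality $L/(1-e^{-L})\ge1+L/2$ gives $L(\theta)\le2(1/\theta-1)$. Since $f(s)/s$ is nondecreasing,
\[
f(y_g)L(y_g/y)\le2(y-y_g)\frac{f(y_g)}{y_g}\le2\int_{y_g}^y\frac{f(s)}s\,ds .
\]
Hence $\int_0^zP(s)\,ds/s\le2\Gamma_g$. Take $Q=(1+\delta)P$, where $\delta>0$ satisfies $2(1+\delta)\Gamma_g<b$.

If the welfare is at least $g$, then $G(S)\ge g$ and $z(S)\ge y_g$, so $Q(z(S))-G(S)\ge\delta g$. In every case this difference is at least $-g$: it is nonnegative when $z(S)\ge y_g$, and $G(S)<g$ otherwise. Lemma~\ref{pay} now bounds the probability of welfare at least $g$ by $1/(1+\delta)+o(1)$. \qed

\section{Proof of Proposition~\ref{partial}}\label{appE}
Let $\Phi(s)=\int_{z_0}^{\max(s,z_0)}v(u)\,du/u$. Since $v(u)/u$ is nondecreasing, $\Phi$ is convex and nondecreasing. Choose a plan $T$ that maximizes $\Phi(z(T))-c(T)$, preferring the empty plan in a tie. Let $\Delta$ be the maximum, and let $\Delta_{-n}$ be the maximum over plans without $n$. Give each participant the bonus $\beta_n=c_n+\Delta-\Delta_{-n}$, where $c_n$ is its reported cost for the assigned size. These are VCG payments, so the mechanism is truthful and individually rational.

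Suppose that $T$ is nonempty. Then $\Delta>0$, so $z:=z(T)>z_0$. The number $\varrho=v(z)/z$ is the derivative of $\Phi$ at $z$. With $t$ and $u$ from Lemma~\ref{struct}(b), every plan $S$ satisfies
\begin{equation}\label{sub}
\Phi(z(S))\ge\Phi(z)+\varrho\,(u(S)-z),
\end{equation}
with equality at $S=T$. Taking $S=T-n$ gives
\[
\beta_n\le\Phi(z)-\Phi(z(T-n))\le\varrho u_n .
\]
So $\beta(T)\le\varrho z=v(z)$, and the mechanism is admissible.

If $R$ and $y$ are as in the statement, then $\Delta>\Phi(y)$. Hence $z>y$ and
\[
c(T)<\Phi(z)-\Phi(y)\le(z-y)\,v(z)/z\le v(z)-v(y).
\]
The welfare $v(z)-c(T)$ therefore exceeds $v(y)$.

It remains to find an optimal plan. By~\eqref{sub}, if $\Delta>0$, then any plan that maximizes $\sum_{n\in S}(\mu-\nu a_n-c_n)$ at $(\mu,\nu)=(2\varrho t,\varrho t^2)$ is optimal. This problem separates across clients. Its solutions depend only on the signs of polynomially many affine functions of $(\mu,\nu)$, one for each pair of options of a client, including staying out. The resulting line arrangement has polynomially many faces. We take one solution per face and the empty plan, and keep the best. The values $\Delta_{-n}$ are computed in the same way. \qed

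\end{document}
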